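# The hardness of understanding neural circuits even with experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of neurons is *degenerate* for a behavior if the behavior survives when all other neurons are silenced. It is *vital* if it meets every degenerate set. Sharma and Srivastava showed that several problems about such sets in recurrent threshold circuits are PSPACE-hard, including approximating the smallest degenerate set within a logarithmic factor. Their hardness comes from the difficulty of simulation, and one observation of the circuit resolves each of their instances.

We give a deterministic algorithm both the wiring diagram and unit-cost experiments. An experiment holds any neurons permanently on or off and reports when each neuron first fires. We prove that each of the six problems formulated by Ramaswamy then has a polynomial-time algorithm only if P = PSPACE. This holds for circuits of degree three that are known to display the behavior.

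We also determine how far the approximation bound can be raised for such circuits with $N$ neurons. Ratio $N/\log N$ is achievable in polynomial time. Even with experiments, ratio $N^{1-\varepsilon}$ implies P = PSPACE, and ratio $o(N/\log N)$ puts linear space in subexponential time. For silencing experiments that report only the behavior, we obtain an unconditional result: with $S$ bits of working memory, $\log N\le S\le N$, the best ratio is $\Theta(N/S)$.

## 1 Introduction

### 1.1 Background

Neuroscientists locate the neurons responsible for a behavior by activating or silencing some of them and observing the result. Ramaswamy [13] formalized the goals of such studies. In the discrete-time model of Sharma and Srivastava [17], they ask us to determine, for a given neural circuit:

1. whether it has a degenerate circuit of size $k$;
2. whether it has a minimal degenerate circuit of size $k$;
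3. a degenerate circuit of minimum size;
4. its vital sets of size one;
5. whether it has a minimal vital set of size $k$;
6. how many minimal vital sets of size $k$ it has.

Following [17], we also consider the problem of finding

7. any one minimal degenerate circuit.

Ramaswamy proved NP-hardness for problems 1–6. Sharma and Srivastava proved that deciding whether the output neuron ever fires is PSPACE-complete, for threshold circuits of degree six. They deduced PSPACE-hardness for problems 1–4 and 7, and for approximating problem 3 within $c\log N$.

All of these deductions encode the answer in whether the unperturbed circuit displays the behavior. A researcher who has the circuit at hand can simply observe this. It is therefore natural to ask whether any PSPACE-hardness remains once experiments are available.

There is an obstacle to proving that it does. A reduction has to supply the outcomes of the experiments. If it can predict all of them in polynomial time, then problem 1, for example, lies in NP on its instances. If it cannot, the circuit is a powerful computer, and the experimenter may be able to reprogram it to solve the problem.

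### 1.2 Our contributions

We show that the hardness remains. In our model, an *experiment* holds one set of neurons at 0 and another at 1, and returns the first firing time of every neuron. It costs one step, however long the circuit has to run.

We call a circuit *admissible* if it displays the behavior, each neuron has at most three connections, and each neuron other than the input computes $u$, $u\vee v$, $u\wedge v$ or $u\wedge\bar v$. Throughout, algorithms are deterministic and receive the full description of the circuit, and $N$ is the number of neurons.

**Theorem 1.1.** *Let $T(N)\ge N$ be nondecreasing and time-constructible. Suppose that an algorithm with experiments solves one of problems 1–7 on admissible circuits in time $T(N)$. Then every language in $\mathrm{DSPACE}(s)$ is decidable in time $O(T(cs)^c)$, where $c$ depends only on the language. In particular, each of the seven problems has a polynomial-time algorithm with experiments if and only if $\mathrm P=\mathrm{PSPACE}$.*

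We say that *linear space is subexponential* if every language in $\mathrm{DSPACE}(s)$ is decidable in time $O(2^{\varepsilon s})$ for every $\varepsilon>0$. Unless this is so, Theorem 1.1 rules out time $2^{o(N)}$. Exhaustive search takes time $2^{O(N)}$ without experiments.

**Theorem 1.2.** *Consider polynomial-time algorithms that output an approximately minimum degenerate circuit of an admissible circuit.*

*(a) Ratio $N/\log N$ is achievable without experiments.*

*(b) If ratio $N^{1-\varepsilon}$ is achievable with experiments for some $\varepsilon>0$, then $\mathrm P=\mathrm{PSPACE}$.*

*(c) If ratio $o(N/\log N)$ is achievable with experiments, then linear space is subexponential.*

The last result needs no complexity assumption. It concerns the experiments described in [17], which silence a set of neurons and report whether the behavior occurs.

**Theorem 1.3.** *An algorithm with such experiments and $S(N)\ge\log N$ bits of working memory has approximation ratio $\Omega(N/S(N))$ for problem 3 on admissible circuits. Conversely, for space-constructible $S$ with $\log N\le S(N)\le N$, ratio $N/S(N)$ is achievable with $O(S(N))$ bits and no experiments.*

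The main ingredient is a *sealed* circuit (Theorem 3.1). It has linear size and runs a linear-space computation whose input is the pattern of silenced *key* neurons. Every experiment that perturbs any other neuron, or activates a key, has an outcome that can be predicted in polynomial time.

We then let the circuit accept at most one key pattern, namely the answer to a hard problem. A successful experimenter must either try that pattern or reason without it. In both cases we obtain a short list containing the answer, and an algebraic argument (Theorem 3.6) selects the correct entry.

Our time bounds count experiments and computation together. This is necessary, since an algorithm with unlimited time needs no experiments. Perturbations are constant in time, as silencing is in [17]. We make no claim about brief pulses of stimulation, or about recording the full state at exponentially late times.

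### 1.3 Related work

Ramaswamy [13] derived conditional lower bounds on the number of experiments from his NP-hardness results. Adolfi, Vilas and Wareham [1] and Hadad, Katz and Bassan [5] study circuit discovery in feedforward networks, where an ablation can be evaluated efficiently on a given input. Gurushankar and Grover [4] define reverse engineering for an agent with source code and interventions. Their undecidability theorem uses infinite alphabets and allows no queries. He et al. [6] study the statistical cost of certifying a circuit from interventions. PSPACE-hard prediction is known for many families of networks (see Ríos-Wilson and Theyssier [14]), and we claim no novelty for the hardness of simulation itself.

Our proofs borrow several ideas. Reading a computation tableau as a one-dimensional recurrence is standard; see Parfenov and Vyalyi [12]. Packing many variables into the residue classes of one sequence appears in work of Jeż and Okhotin [8]. Circuits that destroy their secrets under tampering were constructed in a cryptographic setting by Ishai, Prabhakaran, Sahai and Wagner [7].

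Selecting from a list by algebraic self-reduction is due to Cai and Hemachandra [3]; see also [2]. Sivakumar [18] used polynomial reconstruction, which we take from Sudan [19], for a related purpose. Our polynomials arithmetize Savitch's recursion [16] in the manner of [10, 20]. We arrange these tools so that instance lengths grow only linearly, as Theorem 1.2(c) requires. Theorem 1.3 uses the diagonalization behind the space hierarchy theorem.

## 2 Preliminaries

**Definition 2.1 (Neural circuits [11, 17]).** A neural circuit is a directed graph $G=(V,E)$ with an input neuron $I$ and an output neuron $O$. Each neuron $v$ has a state $v(t)\in\{0,1\}$. The state $v(t+1)$ is a threshold function of the states of the parents of $v$ at time $t$, which we write as $v\leftarrow f(u_1,\dots,u_k)$. Initially only $I$ has state 1, and $I(t)=0$ for $t\ge1$.

A neuron *fires*, or has a *spike*, when its state is 1. The circuit is *non-trivial*, or displays the behavior, if $O$ ever fires. We regard a neuron that copies its only parent as an OR neuron.

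**Definition 2.2 (Experiments).** An experiment specifies disjoint sets of *silenced* and *activated* neurons, whose states are fixed to 0 and 1 respectively at all times $t\ge0$. Its *outcome* lists, in binary, the first firing time of each neuron, or $\infty$ if there is none. An *algorithm with experiments* is a Turing machine with an oracle for outcomes on its input circuit.

In Theorem 1.3 the oracle accepts only silencing experiments and returns one bit, indicating whether $O$ fires. Working memory has its usual meaning: the input is read-only, and the experiments and the output are written as characteristic vectors on one-way, write-only tapes. The query tape is erased after each answer.

### 2.1 The problems

**Definition 2.3 (Degenerate circuits and vital sets [13, 17]).** Let $G$ be non-trivial. A set $X\supseteq\{I,O\}$ is a *degenerate circuit* if $O$ still fires when $V\setminus X$ is silenced. A subset of $V\setminus\{I,O\}$ is *vital* if it intersects every degenerate circuit. "Minimal" refers to inclusion and "minimum" to size.

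Problems 1–7 can all be solved in $O(N)$ working memory by enumerating subsets and simulating for $2^N$ steps. Hence they take time $2^{O(N)}$, and polynomial time if P = PSPACE.

Our reductions pass through an intermediate problem. A *linear-space family* $A$ assigns to each $w\in\{0,1\}^n$ a set $A_w\subseteq\{0,1\}^n$, such that $\{yw: y\in A_w\}$ is decidable in deterministic linear space. It is a *needle family* if $|A_w|\le1$ and $1^n\notin A_w$ for all $w$.

**Problem (Needle, for a needle family $A$).**

INPUT: A string $w$, and an oracle for membership in $A_w$.

OUTPUT: YES if $A_w\ne\emptyset$, and NO otherwise.

We record two standard facts.

**Tableaux.** A linear-space language is accepted by a one-tape machine that stays within its $L\ge2$ input cells. We may assume that it accepts by blanking the tape and halting on the leftmost cell. Let row 0 of its tableau be the binary input. Let the later rows be its successive configurations, with a halted configuration repeating forever.

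Each cell is a fixed function $\phi:\Gamma^3\to\Gamma$ of the three cells above it. Here $\Gamma\supseteq\{0,1,\#\}$, the symbol $\#$ borders each row, and $\phi(\cdot,\#,\cdot)=\#$. Writing the rows consecutively, separated by $\#$, gives the sequence
$$u_{-1}=u_0=\#,\qquad u_1\cdots u_L=\text{the input},\qquad u_{j+L}=\phi(W_j)\quad(j\ge1),$$
where $W_j=u_{j-2}u_{j-1}u_j$. Let $W_*$ be $\#$ followed by the first two cells of the accepting row. The machine accepts if and only if $W_j=W_*$ for some $j$, and any such $j$ exceeds $L$.

**Root finding [15].** Given $D$ and a nonzero $E\in\mathbb F_q[X,Y]$, one can find all $\psi\in\mathbb F_q[X]$ of degree at most $D$ with $E(X,\psi(X))=0$, deterministically in time polynomial in $q$, $D$ and $\deg E$. There are at most $\deg_Y E$ of them.

## 3 Computational hardness of choosing experiments

We first construct the sealed circuit, which turns experiments into membership queries. We then prove that Needle is hard despite such queries.

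### 3.1 The sealed neural circuit

In a circuit with designated *key neurons* $k_1,\dots,k_n$, the *key experiment* $y\in\{0,1\}^n$ silences exactly those $k_j$ with $y_j=0$ and activates nothing.

**Theorem 3.1.** *Fix a linear-space family $A$. From $w\in\{0,1\}^n$ one can construct, in logarithmic space, a circuit $C_w$ with $N=\Theta(n)$ neurons and $n$ key neurons. It has degree at most three, uses only the four admissible update functions, and has the following properties.*

*(i) In the key experiment $y$, the output fires if and only if $y\in A_w$.*

*(ii) If nothing is activated and some non-key neuron is silenced, the output never fires.*

*(iii) In every experiment, every neuron that ever fires does so by time $2N^2$, except possibly the output in a key experiment.*

The circuit represents the tableau for the input $yw$, of length $L=2n$, by the spike times of a single neuron $h$. Its feedback loop contains only one AND neuron. An activation that reaches the loop saturates an input of this neuron, after which the loop only propagates disjunctions.

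**Tokens and rules.** We use the following constant number of *types*: the words in $\Gamma$ and in $\Gamma^2$, two copies $W'$ and $W''$ of each $W\in\Gamma^3$, and two special types $\top_0,\top_1$. The words in $\Gamma^2$ and the copies $W'$ are *left* types. The words in $\Gamma$ and the copies $W''$ are *right* types.

A *token* is a pair $(\tau,f)$ consisting of a type and an integer *frame*. A rule $(\alpha,\beta\to\sigma;\lambda)$ derives $(\sigma,f+\lambda)$ from $(\alpha,f)$ and $(\beta,f)$. For each $W=a_1a_2a_3$ we have the rules
$$(a_1a_2,\,a_3\to W';\,1),\qquad (a_1a_2,\,a_3\to W'';\,1),$$
$$(W',W''\to a_2a_3;\,1),\qquad (W',W''\to\phi(W);\,2L-1).$$
We also have $(W_*',W_*''\to\top_e;\,2L+1)$ for $e=0,1$. In every rule, $\alpha$ is a left type, $\beta$ is a right type, and $\sigma\notin\{\alpha,\beta\}$.

The *initial tokens for $y$* are $(\#\#,2)$ and $(u_j,2j)$ for $1\le j\le L$. Let $\mathcal K(y)$ consist of the following tokens, for all $j\ge1$:
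$$(u_{j-2}u_{j-1},\,2j),\quad (u_j,\,2j),\quad (W_j',\,2j+1),\quad (W_j'',\,2j+1),$$
together with $(\top_0,2j+2L+2)$ and $(\top_1,2j+2L+2)$ whenever $W_j=W_*$. By the tableau recurrence, these are exactly the tokens derivable from the initial ones.

**Encoding tokens as times.** Give the types distinct *phases* $p(\tau)$. These are powers of 4, each at least 16, chosen so that $p(0)>p(1)$ and $p(\top_1)>p(\top_0)$. Put $M=4\max_\tau p(\tau)$. The token $(\tau,f)$ is represented by the time
$$\theta(\tau,f)=fM+p(\tau).$$
Uniqueness of base-4 expansions gives the following.

**Observation 3.2.** *Two multisets of at most three types whose phase sums agree modulo $M$ are equal.*

The rule $(\alpha,\beta\to\sigma;\lambda)$ has *left delay* $\lambda M+p(\sigma)-p(\alpha)$ and *right delay* $\lambda M+p(\sigma)-p(\beta)$. Let $D_{\rm left}$ and $D_{\rm right}$ be the sets of these delays. All delays are even and at least $3M/4$. The largest element of each set comes from the rule for $\top_1$.

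**Claim 3.3.** *Let $d$ be the left delay of a rule $(\alpha,\cdot\to\sigma;\lambda)$, and let $d'$ be the right delay of a rule $(\cdot,\beta\to\sigma';\lambda')$. Suppose that*
$$\theta(\omega,f)+d=\theta(\omega',f')+d'.$$
*Then $\omega=\alpha$, $\omega'=\beta$ and $\sigma=\sigma'$, and the common time is $\theta(\sigma,f+\lambda)$. If $(\omega,f)$ and $(\omega',f')$ lie in $\mathcal K(y)$, then so does $(\sigma,f+\lambda)$.*

*Proof.* Reducing modulo $M$ and applying Observation 3.2 gives $\{\omega,\sigma,\beta\}=\{\omega',\sigma',\alpha\}$ as multisets. Since $\alpha\ne\beta$ and $\alpha\ne\sigma$, we have $\alpha=\omega$. Cancelling it and using $\beta\ne\sigma'$ gives $\beta=\omega'$ and $\sigma=\sigma'$. The formula for the time follows.

For the last assertion, suppose first that $\alpha=W'$. Then $(W'',f)\in\mathcal K(y)$ as well, so the first rule derives $(\sigma,f+\lambda)$. Otherwise $\alpha\in\Gamma^2$, and $\sigma$ is a copy of a triple. Only one rule has this conclusion, so the two rules coincide and $f=f'$. Again the token is derived. ∎

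**Construction of $C_w$.** The circuit has the following layout.

```
I --> loader --> h --> h1 --> h3 --> readout --> O
                 ^      |
                 |      v
                 |      h2 --> left comb  --+
                 |      +----> right comb --+
                 +----------- g (AND) <-----+
```

A *comb* with a finite set $P$ of *taps*, where $m=\max P$, has neurons $x_0,\dots,x_m$ and $z_0,\dots,z_m$. Its updates are
$$x_i\leftarrow x_{i-1}\quad(i\ge1),\qquad z_i\leftarrow z_{i+1}\vee x_i.$$
The term $z_{i+1}$ is omitted if $i=m$, and the term $x_i$ is omitted if $i\notin P$. Thus
$$z_0(t)=\bigvee_{i\in P}x_0(t-2i-1).$$
Silencing neurons of a comb deletes terms of this disjunction. It always deletes the term $i=m$, whose path passes through every neuron of the comb.

*The loader.* Take a comb with $x_0=I$ and a tap $\theta/2-1$ for each time $\theta$ of an initial token for $0^n$. From now on, $x_i$ and $z_i$ refer to this comb. For $1\le j\le n$, put
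$$t_j=\theta(0,2j)/2-1,\qquad e_j=t_j-2-\bigl(p(0)-p(1)\bigr).$$
Add the key neuron $k_j$ and change two updates, as follows:
$$k_j\leftarrow x_{t_j+1},\qquad z_{t_j-2}\leftarrow z_{t_j-1}\wedge\overline{k_j},\qquad z_{e_j}\leftarrow z_{e_j+1}\vee k_j.$$
The indices $t_j+1$, $t_j-2$ and $e_j$ are distinct and lie within the comb. None is a tap, since taps are $7$ modulo $8$ and these indices are $0$ or $5$ modulo $8$.

*The loop.* Add neurons with updates
$$h\leftarrow z_0\vee g,\qquad h_1\leftarrow h,\qquad h_2\leftarrow h_1,\qquad h_3\leftarrow h_1.$$
Add two combs whose first neurons copy $h_2$. Their tap sets are $\{d/2-3:d\in D_{\rm left}\}$ and $\{d/2-3:d\in D_{\rm right}\}$. The neuron $g$ is the AND of their outputs.

*The readout.* Put $\delta=p(\top_1)-p(\top_0)$. Add a path $o_1,\dots,o_\delta$ of copying neurons fed by $h_3$, and let $O\leftarrow h_3\wedge o_\delta$.

Every neuron has at most three connections, and there are $\Theta(ML)=\Theta(n)$ neurons. The construction uses only arithmetic on $O(\log n)$-bit indices. Adding up the delays around the loop gives
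$$h(t)=z_0(t-1)\ \vee\ \Bigl(\bigvee_{d\in D_{\rm left}}h(t-d)\ \wedge \bigvee_{d\in D_{\rm right}}h(t-d)\Bigr).\tag{1}$$
This holds as long as nothing outside the loader is perturbed. If neurons outside the loader are silenced, it holds with "$\le$" in place of "$=$".

**Lemma 3.4.** *Properties (i) and (ii) hold.*

*Proof.* Consider an experiment without activations, and put $y_j=1$ if and only if $k_j$ fires.

The neuron $x_i$ can fire only at time $i$, and $k_j$ only at time $t_j+2$. If $k_j$ fires, it cancels the spike that would reach $z_0$ at time $\theta(0,2j)-1$, and cancels no other. It also inserts a spike due at time $t_j+3+e_j=\theta(1,2j)-1$. Hence the loader supplies $h$ only with initial tokens for $y$. In the key experiment $y$, it supplies all of them.

By induction on time, (1) and Claim 3.3 show that every spike of $h$ represents a token of $\mathcal K(y)$. In the key experiment, (1) also carries out every application of a rule, so all of $\mathcal K(y)$ appears.

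The output fires only if $h$ has two spikes at distance $\delta$. Let $\omega$ be the type of the later spike and $\omega'$ that of the earlier one. Observation 3.2 gives $\{\omega,\top_0\}=\{\omega',\top_1\}$, so $\omega=\top_1$. Conversely, in a key experiment the tokens $\top_0$ and $\top_1$ of one frame make $O$ fire. This proves (i).

For (ii), we consider the position of a silenced non-key neuron.

- *It is $h$, $h_1$, $h_3$, some $o_i$, or $O$.* Then $O$ cannot fire.
- *It is $g$, $h_2$, or a neuron of the left or right comb.* Then the longest left or right delay is unavailable. By Claim 3.3, a token of type $\top_1$ can arise only through both of these delays.
- *It is in the loader.* Then the last initial token $(u_L,2L)$ is lost. The loop produces tokens with types in $\Gamma$ only in frames at least $2L+2$, so none appears in frame $2L$. By Claim 3.3, no triple appears in frame $2L+1$. If no triple appears in frame $2j+1$, where $j\ge L$, then no pair appears in frame $2j+2$, and so no triple appears in frame $2j+3$. Thus no triple $W_j$ with $j\ge L$ appears. Since $W_j=W_*$ requires $j>L$, no token of type $\top_1$ appears. ∎

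**Lemma 3.5.** *Property (iii) holds.*

*Proof.* Fix an experiment. We begin with three observations.

First, the loader is acyclic, so its neurons are constant from time $N$ onward.

Second, deleting the edges into $g$ makes the whole circuit acyclic. Suppose that $g$ is 0 throughout $[t,t+N]$, where $t\ge1$. Then the states of the circuit at times $t+N-1$ and $t+N$ coincide. The circuit has reached a fixed point, and $g$ never fires again.

Third, call $g$, the loader neurons and the activated neurons *sources*. Every spike of a neuron $v\ne O$ can be traced back to a spike of a source, along a path of fewer than $N$ unperturbed OR neurons. The path is empty if $v$ is itself a source. Every other spike of that source travels along the same path to $v$.

By the first two observations, a source that ever fires does so by time $N+1$. By the third, a neuron other than $O$ that ever fires does so by time $2N$.

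It remains to consider $O$, which we may assume is unperturbed. Call a neuron *live* if it has a path to $O$ that consists of unsilenced neurons, itself included.

**No live neuron is activated.** The parents of a live neuron are live or silenced. So $O$ behaves as it would if all non-live neurons were silenced and nothing were activated. If some non-key neuron is silenced, then $O$ never fires, by (ii). Otherwise every unsilenced neuron is live, so nothing is activated and we have a key experiment.

**Some live neuron is activated.** We first show that if a live loader neuron is eventually 1, then $z_0$ is live and eventually 1. Among the live loader neurons that are eventually 1, let $v$ be last in a topological order. Suppose that $v\ne z_0$, and take a live child of $v$.

If this child is activated or is an OR neuron, it is eventually 1. Otherwise it is some $z_{t_j-2}$. If $k_j$ is eventually 0, then $v=z_{t_j-1}$, and the child is again eventually 1. If $k_j$ is eventually 1, consider $z_{e_j}$. It lies on the only route from the child to $z_0$, so it is live, and it is eventually 1. Each case contradicts the choice of $v$.

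We therefore have a live neuron that is 1 from time $N$ onward, and that is either $z_0$ or outside the loader. Follow an unsilenced simple path from it to $O$, stopping just before the next unperturbed AND neuron, which is $g$ or $O$. We obtain a parent of that AND neuron which is 1 at all times $t\ge2N$.

*Case 1: the AND neuron is $g$.* From time $2N$ onward, $g$ copies its other parent. So every neuron other than $O$ either keeps its state or computes the OR of a fixed set of neurons. Form the digraph of these dependencies, giving each neuron of the first kind only a self-loop as its incoming edge.

A neuron other than $O$ fires at time $2N+t$ exactly when a walk of length $t$ reaches it from a neuron firing at time $2N$. Simultaneous spikes of the two parents of $O$ therefore correspond to walks in the product of this digraph with itself. If there is such a walk, there is one of length less than $N^2$. So if $O$ fires, it does so by time $2N+N^2\le2N^2$.

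*Case 2: the AND neuron is $O$.* Let $v$ be its other parent, and suppose that $O$ fires after time $4N$. The corresponding spike of $v$ traces back to a spike of a source after time $3N$. By the first two observations, that source also fires in $[2N,3N]$. Then $v$ fires in $[2N,4N)$, and $O$ fires by time $4N\le 2N^2$. ∎

Lemmas 3.4 and 3.5 prove Theorem 3.1.

### 3.2 The reduction

**Theorem 3.6.** *For every language $B\in\mathrm{DSPACE}(s)$ there are a needle family $A$ and a constant $c$ with the following property. If Needle for $A$ is solvable in time $T(n)$, where $T(n)\ge n$ is nondecreasing and time-constructible, then $B$ is decidable in time $O(T(cs)^c)$.*

*Proof.* All constants below depend only on $B$. Encode the tableau rows for inputs of length $s$ by $r=\Theta(s)$ bits. The next-row map extends to a map $F:\{0,1\}^r\to\{0,1\}^r$ in which each output bit depends on at most $\kappa=O(1)$ input bits. An input with initial row $\xi_0$ lies in $B$ exactly when $F^{2^r}(\xi_0)$ is the accepting row $\xi_{\rm acc}$.

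**The polynomials.** Let $1\le b\le r$, and let $q$ be a prime with $2^{4b}<q<2^{4b+1}$. Put $m=\lceil r/b\rceil$ and $H=\{0,\dots,2^b-1\}\subseteq\mathbb F_q$. Pad rows to $mb\le2r$ bits, using zeros that $F$ leaves unchanged, and identify them with points of $H^m$.

For $\xi,\eta\in H^m$, the assertion that a given bit of $\eta$ agrees with $F(\xi)$ depends on at most $\kappa+1$ coordinates. Interpolate its indicator, with degree less than $2^b$ in each of these coordinates. Let $R_0(\xi,\eta)$ be the product of these $mb$ polynomials. Its degree is at most $D_0=2r(\kappa+1)2^b$. Define
$$R_{i+1}(\xi,\eta)=\sum_{\zeta\in H^m}R_i(\xi,\zeta)R_i(\zeta,\eta).$$
On $H^m\times H^m$, the polynomial $R_i$ is the indicator of $F^{2^i}(\xi)=\eta$. We therefore want $R_r(\xi_0,\xi_{\rm acc})$.

By induction, $R_i$ has degree at most $D_0$ in $\xi$ and at most $D_0$ in $\eta$. For $0\le j\le m$, define the partial sums
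$$P_{i,j}(\xi,\eta,\zeta_1,\dots,\zeta_j)=\sum_{\zeta_{j+1},\dots,\zeta_m\in H}R_i(\xi,\zeta)R_i(\zeta,\eta).$$
Let $Q_0,\dots,Q_K$, where $K=r(m+1)$, be the sequence
$$R_0,\ \ P_{0,m},\dots,P_{0,0}=R_1,\ \ P_{1,m},\dots,P_{r-1,0}=R_r.$$
All these polynomials have degree at most $D=4D_0$. They have three further properties.

(a) $Q_0$ can be evaluated in time $\mathrm{poly}(r,2^b)$.

(b) Every $Q_\nu$ can be evaluated in space $O(r)$, uniformly in $b$. Indeed, a point occupies $O(mb)=O(r)$ bits, and $R_0$ is evaluated in this space by Lagrange's formula. For $i\ge1$, unrolling the definition gives
$$R_i(\xi,\eta)=\sum_{\zeta\in H^m}R_0(\xi,\zeta)\,R_0\bigl(F^{2^i-2}(\zeta),\eta\bigr).$$
The partial sums need only one more counter over $H^m$.

(c) Given $\nu\ge1$ and a point $v$, we can find an affine map $\gamma$ on $\mathbb F_q$ such that $Q_\nu(v)$ is computable in time $\mathrm{poly}(r,2^b)$ from the univariate polynomial $Q_{\nu-1}\circ\gamma$. For $P_{i,m}$, take $\gamma(t)=(1-t)(\xi,\zeta)+t(\zeta,\eta)$ and multiply the values at 0 and 1. For $P_{i,j}$ with $j<m$, take $\gamma(t)=(\xi,\eta,\zeta_1,\dots,\zeta_j,t)$ and sum over $t\in H$.

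**The needle family.** Let $\iota\le4b+1$ be a bit position. For every $b\le r$, a tuple $(s,b,q,\nu,v,\iota)$ has an encoding of length $O(s)$. Pad all these encodings to a common length $n=c_1s>5r$. Note that $n$ does not depend on $b$.

If $w$ is such an encoding, let $y^*\in\{0,1\}^n$ be the $(4b+1)$-bit expansion of $Q_\nu(v)$ followed by zeros. Put $A_w=\{y^*\}$ if $y^*_\iota=1$, and $A_w=\emptyset$ otherwise. For all other strings $w$, put $A_w=\emptyset$. By (b), this is a needle family.

**From an algorithm to lists.** Fix $\nu$ and $v$. For each $\iota$, run the Needle algorithm for at most $T(n)$ steps, answering every query negatively. Collect the first $4b+1$ bits of every queried string. Also collect the string of the $4b+1$ verdicts, using 0 for a run that does not finish.

If some run queries $y^*$, then $Q_\nu(v)$ has been collected. If none does, then all our answers were correct, so the verdicts spell out $Q_\nu(v)$. In both cases we obtain a list of at most
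$$\ell=nT(n)+1$$
field elements that contains $Q_\nu(v)$.

Now choose the least $b$ with $2^b\ge\max\{\ell,\,32(\kappa+1)r\}$. If $b>r$, direct simulation decides $B$ within the required time. Otherwise find a prime $q$ as above by search. Then
$$4\ell^2D=32(\kappa+1)r\,\ell^2\,2^b\le2^{4b}<q.\tag{2}$$

**From lists to values.** We evaluate $Q_\nu(v)$ recursively, using (a) when $\nu=0$. For $\nu\ge1$, take $\gamma$ from (c) and put $\psi=Q_{\nu-1}\circ\gamma$. For every $t\in\mathbb F_q$, compute a list containing $\psi(t)$. This gives at most $q\ell$ pairs $(t,a)$.

By linear algebra, find a nonzero $E(X,Y)$ that vanishes at all these pairs, with $\deg_XE\le(q-1)/2$ and $\deg_YE\le2\ell$. It exists because there are $(q+1)(2\ell+1)/2>q\ell$ coefficients.

The polynomial $E(X,\psi(X))$ has $q$ roots. By (2), its degree is at most $(q-1)/2+2\ell D<q$, so it is zero. Root finding now gives at most $2\ell$ candidates of degree at most $D$, one of which is $\psi$.

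There are at most $2\ell^2D<q$ points at which some two candidates agree. Choose a point $t$ at which all candidates differ. A single recursive call computes $\psi(t)=Q_{\nu-1}(\gamma(t))$. This value identifies $\psi$, and (c) then gives $Q_\nu(v)$.

The recursion has $K=O(s^2)$ levels and does not branch. Each level takes time $\mathrm{poly}(q,T(n))=\mathrm{poly}(T(c_1s))$. Hence we can compute $Q_K(\xi_0,\xi_{\rm acc})$, and decide $B$, in the stated time. ∎

## 4 Corollaries for degenerate circuits and vital sets

We make $C_w$ non-trivial by adding a second route to the output. For $N'\ge2N+2$, add a path of $N'-N-1\ge N'/2$ copying neurons fed by $I$, called the *bypass*. Add a new output $O'$, which is the OR of $O$ and the last neuron of the bypass. The resulting circuit $C_w^{N'}$ has $N'$ neurons and is admissible.

The *key pattern* of a set $X$ of neurons is the string $y$ with $y_j=1$ exactly when $k_j\in X$. Parts (i) and (ii) of Theorem 3.1 give the following.

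**Observation 4.1.** *A set $X\supseteq\{I,O'\}$ is a degenerate circuit of $C_w^{N'}$ if and only if at least one of the following holds:*

- *$X$ contains the bypass;*
- *$X$ contains all non-key neurons of $C_w$, and its key pattern lies in $A_w$.*

**Observation 4.2.** *With one membership query to $A_w$ and $\mathrm{poly}(N')$ time, we can either compute the outcome of a given experiment on $C_w^{N'}$ or discover that $A_w\neq\emptyset$.*

*Proof.* The added neurons do not influence $C_w$. If the restriction of the experiment to $C_w$ is a key experiment $y$, we query $y$ and stop if $y\in A_w$. In all remaining cases, parts (i) and (iii) of Theorem 3.1 show that every first spike occurs by time $2N^2+N'$. Direct simulation then gives the outcome. ∎

**Proof of Theorem 1.1.** Fix $B$, and take the needle family $A$ from Theorem 3.6. For problems 1–6, use $C_w^{N'}$ with $N'=2N+2$. Observation 4.1 gives two alternatives.

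- If $A_w=\emptyset$, every degenerate circuit has at least $N+3$ neurons. Each bypass neuron forms a minimal vital set of size one.
- If $A_w\ne\emptyset$, there is a degenerate circuit, and hence a minimal one, with at most $N+1$ neurons, none of them in the bypass. The bypass together with $I$ and $O'$ is also degenerate. So there is no vital set of size one.

Problems 1 and 2 distinguish these alternatives when asked for all $k\le N+1$. Problems 3 and 4 distinguish them directly, and problems 5 and 6 do so with $k=1$. We answer the algorithm's experiments by Observation 4.2, and output YES at once if we discover that $A_w\ne\emptyset$. This solves Needle in time $T(O(n))\,\mathrm{poly}(n)$.

For problem 7, apply Theorem 3.1 to the family $A_w^+=A_w\cup\{1^n\}$, and add no bypass. Choose its machine to test first whether $y=1^n$, and in that case to accept in polynomial time. The resulting circuit is admissible. Its degenerate circuits are the whole neuron set $V$ and, if $A_w\ne\emptyset$, one proper subset. So a minimal degenerate circuit equals $V$ exactly when $A_w=\emptyset$.

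Experiments on this circuit are answered as before, except for the unperturbed one. In that experiment $O$ fires within polynomial time, so we simulate it directly. We again solve Needle in time $T(O(n))\,\mathrm{poly}(n)$.

In every case, Theorem 3.6 gives the claimed bound for $B$. If $T$ is polynomial, then $\mathrm{DSPACE}(s)\subseteq\mathrm P$, and padding gives P = PSPACE. The converse was noted in Section 2.1. ∎

**Proposition 4.3.** *Let $S$ be space-constructible, with $\log N\le S(N)\le N$. On admissible circuits, problem 3 has an $(N/S)$-approximation algorithm that uses $O(S)$ bits, time $2^{O(S)}$, and no experiments.*

*Proof.* Let $X$ be a minimum degenerate circuit. Every neuron of $X\setminus\{I\}$ has a path to $O$ within $X$, since otherwise we could silence it without affecting $O$.

Suppose that $|X|\le S$. Then $X$ consists of $I$ and the vertices of a walk of at most $2S$ steps from $O$ in the underlying undirected graph. Since the degree is at most three, such a walk has an $O(S)$-bit description.

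Enumerate these walks. For each, silence all neurons other than $I$ and those on the walk, and simulate for $2^{2S+2}$ steps. We store one state bit for $I$ and one for each position on the walk, and recompute the names of neurons when needed. Output the smallest degenerate circuit found, or $V$ if none is found.

The output is optimal if $|X|\le S$. Otherwise its size is at most $N<(N/S)|X|$. ∎

**Proof of Theorem 1.2.** Part (a) is Proposition 4.3 with $S=\lceil\log N\rceil$.

For (b) and (c), fix $B$ and its needle family, and let $\rho\ge1$ be the approximation ratio. Choose $N'$ such that
$$N'/\rho(N')\ge2N+2.\tag{3}$$
Run the algorithm on $C_w^{N'}$, answering its experiments by Observation 4.2. If $A_w\ne\emptyset$, its output has at most $\rho(N')(N+1)\le N'/2$ neurons. If $A_w=\emptyset$, its output contains the bypass, $I$ and $O'$, and so has more than $N'/2$ neurons. We thus solve Needle in time $\mathrm{poly}(N')$.

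In (b), the choice $N'=\lceil(2N+2)^{1/\varepsilon}\rceil$ satisfies (3), where we may take $\varepsilon\le 1$ to be rational. Theorem 3.6 then puts $B$ in P.

In (c), fix any rational $\mu>0$ and put $N'=2^{\lceil\mu N\rceil}$. Since $N'/\rho(N')=\omega(\log N')$, condition (3) holds for all large $N$. Theorem 3.6 then decides $B$ in time $2^{O(\mu s)}$, where the constant in the exponent does not depend on $\mu$. ∎

**Proof of Theorem 1.3.** The upper bound is Proposition 4.3. For the lower bound, we build a circuit that simulates the algorithm and accepts exactly the key patterns that the algorithm never tries.

Define a linear-space family $U$ as follows. Put $y\in U_w$ if $w\in\{0,1\}^n$ is a padded encoding of a Turing machine $\Pi$ and two integers, and $\Pi$ accepts the read-only input $yw$ using at most $n$ binary work cells. Theorem 3.1 gives circuits $C_w$ with $N\le cn$ neurons, where $c$ is an absolute constant.

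Let $\mathcal A$ be the approximation algorithm. Fix a large $N'$, and put $S=\lceil S(N')\rceil$. On admissible circuits with $N'$ neurons, $\mathcal A$ halts within $2^{c_1S}$ steps, for a constant $c_1$. Indeed, it has $2^{O(S)}$ configurations. No configuration can recur between two consecutive answers, and none can occur twice immediately after an answer.

Let $\Pi$ be the following machine. On input $yw$, it reads the integers $N'$ and $S$ from $w$ and runs $\mathcal A$ on $C_w^{N'}$, recomputing bits of the circuit description when needed. It answers an experiment positively exactly when $I$, $O'$ and the entire bypass are unsilenced. It cuts off the run if $\mathcal A$ exceeds $S$ work cells or $2^{c_1S}$ steps.

The machine $\Pi$ accepts if $y$ is not the key pattern of the unsilenced set of any experiment in this run, and is not the key pattern of its output. These comparisons need only counters, so $\Pi$ uses $O(S+\log n)$ work cells.

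Take $n=c_0S$, for a sufficiently large constant $c_0$, and let $w$ encode $(\Pi,N',S)$. Then $\Pi$ stays within $n$ cells, and $2^n>2^{c_1S}+1$. If $2cn+2>N'$, then $S=\Omega(N')$ and there is nothing to prove, since every approximation ratio is at least 1. Otherwise $C_w^{N'}$ is defined.

The simulated run does not depend on $y$, and it uses fewer than $2^n$ key patterns. So $U_w$, the set of unused patterns, is nonempty. By Observation 4.1, there is a degenerate circuit with at most $cn+1$ neurons.

No experiment in the simulated run has its key pattern in $U_w$. By Observation 4.1 again, every answer given by $\Pi$ was correct. The simulated run therefore follows the true run of $\mathcal A$, and is never cut off.

The output of this run is a degenerate circuit whose key pattern is not in $U_w$. It must contain the bypass, and so has at least $N'/2$ neurons. The approximation ratio on this circuit is at least
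$$\frac{N'}{2(cc_0S+1)}=\Omega\bigl(N'/S(N')\bigr).\qquad∎$$
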